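# Erasure Source-Broadcast with Bit Flips: Feedback Does Not Help Both Users Be Point-to-Point Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of an equiprobable binary source to two users over a binary erasure broadcast channel with unequal erasure rates. Tan, Mahdaviani and Khisti showed that when reconstructions may contain erasures but no bit flips, feedback lets both users decode at their point-to-point optimal latencies. We ask what happens when a user tolerates a positive fraction of flips. We first show, for arbitrary codes with feedback, that such a user can be served at its optimal latency only if it learns almost the whole transmitted codeword, including the erased positions. In particular, a code that attains the Shannon limit of an erasure channel at a positive Hamming distortion does no better over a noiseless channel. We then show that if either user tolerates flips, both can be optimal exactly when two explicit inequalities hold, and that feedback is then unnecessary. We also find the least latency of the stronger user when a flip-tolerant weaker user is served optimally.

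## I. Introduction

A broadcaster would like to serve each receiver as quickly as if the others were absent. For a binary source sent to two users over an erasure broadcast channel, feedback makes this possible [1]. Each user asks for a fraction of the source, and every transmission that a user receives reveals a new source symbol. The case of three users is studied in [2].

The model of [1] lets a decoder declare a symbol erased but forbids it to output a wrong one. Many receivers would accept a few wrong symbols in return for a shorter wait. We ask whether feedback can still make both users optimal when they do.

The closest earlier results concern Hamming distortion without feedback. The converse of Reznic, Feder and Zamir [3] was adapted to erasure channels in [4]–[6], and was used again recently in [8]. Suppose both users decode at the same time, with erasure rates $\epsilon_1<\epsilon_2$ and bit error rates $e_1,e_2$. If the weaker user is at the Shannon limit with $0<e_2<1/2$, this converse reads (see [7, Prop. 1])

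$$h(\rho*e_1)-h(e_1)\le \frac{1-\epsilon_1}{1-\epsilon_2}\,\big[h(\rho*e_2)-h(e_2)\big],\qquad 0\le\rho\le\tfrac12. \tag{1}$$

Here $h$ is the binary entropy and $*$ is binary convolution. Inequality (1) always leaves room for some $e_1<e_2$. Further bounds are given in [7] for systematic codes, linear and nonlinear.

In this work we replace (1) by the exact answer $e_1\ge e_2$. It holds for all codes and with feedback from both users. It follows from a structural fact: an optimally served user that is never certain of a source symbol must learn nearly everything that was transmitted. We use this fact to determine when both users can be optimal. The argument also covers other finite-alphabet memoryless sources with finite distortion measures.

The noisy copy of the source in our proof is the auxiliary variable of [3]. We combine it with Marton's transportation inequality [9] and an isoperimetric inequality proved by the induction of Talagrand [10] and Bobkov [11]. Our coding schemes are standard, and our contribution is the converse.

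## II. System Model

The source $\mathbf S=(S(1),\dots,S(N))$ is i.i.d. on a finite alphabet $\mathcal S$, all of whose letters have positive probability. Our main case is the equiprobable binary source. Logarithms are to base 2, and $d_H$ denotes Hamming distance.

The channel input $X(t)$ is binary. The states $Z(t)=(Z_1(t),Z_2(t))$ are i.i.d. over time and independent of the source. User $i$ observes $Y_i(t)=\star$ if $Z_i(t)=1$, and $Y_i(t)=X(t)$ if $Z_i(t)=0$. We write $\epsilon_i=\Pr(Z_i(t)=1)$ and $p_i=1-\epsilon_i$, and assume $0<\epsilon_1<\epsilon_2<1$. The joint law of the two erasures is arbitrary.

Feedback is universal, as in [1]. After $t$ channel uses, user $i$ therefore holds $O_i^t=(Y_i^t,Z^t)$.

**Definition 1.** An $(N,W_1,W_2)$ code consists of

1. encoding functions $X(t)=f_t(\mathbf S,Z^{t-1})$ for $t\le\max(W_1,W_2)$, and
2. decoding functions $\hat{\mathbf S}_i=g_i(O_i^{W_i})$, whose values are length-$N$ sequences over fixed finite alphabets.

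A sequence of codes with $N\to\infty$ has *latencies* $(w_1,w_2)$ if $W_i/N\to w_i$.

For the binary source, the reconstruction alphabet is $\{0,1,\star\}$. A *demand* is a pair $(d,e)$ with $d,e\ge0$ and $d+2e<1$.

**Definition 2.** The pair $(w_1,w_2)$ is *achievable* for demands $(d_1,e_1)$ and $(d_2,e_2)$ if some sequence of codes with these latencies has the following property. For each $i$, the expected fraction of erased symbols in $\hat{\mathbf S}_i$ is at most $d_i+o(1)$, and the expected fraction of flipped symbols is at most $e_i+o(1)$.

The set of achievable pairs is closed, by a diagonal argument. Taking $d_i=0$ gives Hamming distortion. Taking $e_1=e_2=0$ gives the problem of [1], except that we permit a vanishing fraction of flips.

Let $J$ be an independent index, uniform on $\{1,\dots,N\}$. By passing to a subsequence, we always assume that $(S(J),\hat S_1(J),\hat S_2(J))$ converges in law to a triple $(S,\hat S_1,\hat S_2)$. We call its law the *limit law* of the codes.

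We use two standard facts. First, if $(A,\mathbf S)$ is independent of the states, the chain rule gives

$$I(\mathbf S;O_i^T\mid A)=p_i\sum_{t\le T}H\big(X(t)\mid O_i^{t-1},A\big)\le p_iT, \tag{2}$$

because $Z(t)$ is independent of $(\mathbf S,A,Z^{t-1})$. Second, for any i.i.d. sequence $\mathbf S$ and any sequence $\hat{\mathbf S}$,

$$I(\mathbf S;\hat{\mathbf S})\ge N\,I\big(S(J);\hat S(J)\big). \tag{3}$$

Together they give the point-to-point bound $I(S;\hat S_i)\le p_iw_i$.

**Definition 3.** User $i$ is *tight* if $I(S;\hat S_i)=p_iw_i$. It is *soft* if $\Pr(S=s\mid\hat S_i=\hat s)>0$ for every $s$ and every $\hat s$ of positive probability.

For a demand $(d,e)$, let $K_{d,e}$ be the channel that erases its input with probability $d$ and flips it with probability $e$. Define

$$R(d,e)=(1-d)\Big(1-h\Big(\frac{e}{1-d}\Big)\Big),\qquad w_i^*=\frac{R(d_i,e_i)}{p_i}.$$

We say that the demand of user 1 is *coarser* than that of user 2 if

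$$\frac{e_1}{1-d_1}\ge\frac{e_2}{1-d_2}\qquad\text{and}\qquad d_1+2e_1\ge d_2+2e_2. \tag{4}$$

**Lemma 1.** Let $S$ be an equiprobable bit.

1. If $\hat S$ meets the demand $(d,e)$, then $I(S;\hat S)\ge R(d,e)$, with equality exactly for the channel $K_{d,e}$.
2. Let $\hat S_2$ be the output of $K_{d_2,e_2}$. If some $\hat S_1$ with $S-\hat S_2-\hat S_1$ meets $(d_1,e_1)$, then (4) holds. Conversely, if (4) holds, there is such a Markov chain in which the channel from $S$ to $\hat S_1$ is $K_{d_1,e_1}$.

*Proof.* 1) Let $d'\le d$ and $e'\le e$ be the actual erasure and flip probabilities. Concavity of $h$ gives $H(S\mid\hat S)\le1-R(d',e')$, and $R$ is strictly decreasing in each argument.

Equality requires that $(d',e')=(d,e)$, that $S$ be uniform given an erasure, and that each unerased output be wrong with probability $e/(1-d)<1/2$. Since $S$ is uniform, the outputs 0 and 1 are then equally likely. This identifies $K_{d,e}$.

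2) Any guess based on $\hat S_2$ is wrong with conditional probability at least $e_2/(1-d_2)$, which gives the first inequality in (4). Replacing the erasures of $\hat S_1$ by fair coins gives error probability at most $e_1+d_1/2$. The best estimate from $\hat S_2$ has error probability $e_2+d_2/2$, which gives the second inequality.

For the converse, keep an unerased $\hat S_2$ with probability
$$\alpha=\frac{1-d_1-2e_1}{1-d_2-2e_2}\le1.$$
From the remaining outcomes, choose at random a set of total probability $2(e_1-\alpha e_2)$, which is nonnegative by (4). Output a fair coin on this set, and erase otherwise. The resulting channel is symmetric, with flip probability $e_1$ and erasure probability $d_1$. ∎

Thus $w_i\ge w_i^*$ for every achievable pair. A user served at latency $w_i^*$ is tight and has test channel $K_{d_i,e_i}$. It is soft exactly when $e_i>0$.

## III. A Soft User at the Point-to-Point Bound

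In this section we consider one user and drop its index from $W,w,\epsilon,p$ and $O^t$. The encoder still sees the states of both users. We write $O=O^W$.

**Theorem 1.** If the user is tight and soft, then

$$\sum_{t\le W}H\big(X(t)\mid O\big)=o(N). \tag{5}$$

Consequently, $I(\mathbf S;X^W,Z^W)\le N\,I(S;\hat S)+o(N)$.

The proof gives the user a copy of the source corrupted at a small rate $\rho$. We first show that the transmitted bits then have average conditional entropy $O(\rho)$. We next show that they behave like Boolean functions of independent variables. Finally, we show that such a function must be nearly constant if its entropy is this small.

### A. A Noisy Copy of the Source

Identify $\mathcal S$ with a cyclic group, and let $0<\rho\le\rho_0=\min(1/16,1/|\mathcal S|)$. Let $\mathbf B$ be an i.i.d. sequence, independent of everything else, whose entries take each nonzero value with probability $\rho$. Every value, including zero, then has probability at least $\rho$. Set $\mathbf V=\mathbf S+\mathbf B$.

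**Lemma 2.** If the user is tight and soft, there is a constant $C$ such that, for all $\rho\in(0,\rho_0]$,

$$\limsup_{N\to\infty}\frac1N I(\mathbf S;O\mid\mathbf V)\le C\rho.$$

*Proof.* We have

$$I(\mathbf S;O\mid\mathbf V)\overset{(a)}=I(\mathbf S;O)-I(\mathbf V;O)\overset{(b)}\le pW-N\,I\big(V(J);\hat S(J)\big),$$

where

- (a) holds because $\mathbf V-\mathbf S-O$ is a Markov chain;
- (b) uses (2), and (3) applied to $\mathbf V$.

After division by $N$, the right side tends to $I(S;\hat S)-I(S+B;\hat S)$, which vanishes at $\rho=0$. The law of $(S+B,\hat S)$ is affine in $\rho$. By softness, it is strictly positive on $\mathcal S\times\operatorname{supp}\hat S$ throughout $[0,\rho_0]$. The limit is therefore continuously differentiable on that interval. ∎

This is the only step that uses softness. For a demand with $e=0$, the same limit has order $\rho\log(1/\rho)$.

### B. Confusable Source Sequences

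For $\mathbf s\in\mathcal S^N$, let $x(\mathbf s)=(f_t(\mathbf s,Z^{t-1}))_{t\le W}$ be the codeword that $\mathbf s$ would produce under the realized states. Call $\mathbf s$ and $\mathbf s'$ *confusable* if $x(\mathbf s)$ and $x(\mathbf s')$ differ only at times erased for the user.

**Lemma 3.** Let $\mathbf S'$ be any random sequence that is confusable with $\mathbf S$. If $\mathbb E\,d_H(\mathbf S,\mathbf S')=o(N)$, then $\mathbb E\,d_H\big(x(\mathbf S),x(\mathbf S')\big)=o(N)$.

*Proof.* Fix $\mathbf s,\mathbf s'$, and let $\Gamma$ be the set of times at which their codewords differ. Whether $t\in\Gamma$ is determined by $Z^{t-1}$. Successive conditioning therefore gives

$$\mathbb E\prod_{t\in\Gamma}\frac{\mathbf 1\{t\text{ is erased}\}}{\epsilon}=1.$$

By Markov's inequality, the probability that the pair is confusable and $|\Gamma|\ge k$ is at most $\epsilon^k$.

Choose $r_N=o(N)$ such that $\Pr(d_H(\mathbf S,\mathbf S')>r_N)\to0$. A Hamming ball of radius $r_N$ has $M_N=2^{o(N)}$ points. Put
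$$k_N=\frac{\log(NM_N)}{\log(1/\epsilon)}=o(N).$$

Since $\mathbf S$ is independent of the states, we may take a union bound over the ball around $\mathbf S$. With probability at least $1-1/N$, every sequence in this ball that is confusable with $\mathbf S$ has its codeword within distance $k_N$ of $x(\mathbf S)$. The required expectation is thus at most $k_N+W\cdot o(1)$. ∎

### C. An Isoperimetric Inequality

**Lemma 4.** Let $\mathbf U\in\mathcal S^N$ have independent coordinates with arbitrary laws, and be independent of $\mathbf B$. For every $F:\mathcal S^N\to\{0,1\}$,

$$\operatorname{Var}F(\mathbf U)\le\frac{1+\rho^{-1}H\big(F(\mathbf U)\mid\mathbf U+\mathbf B\big)}{\sqrt{2\log(1/\rho)}}. \tag{6}$$

*Proof.* Write $q=\Pr(F(\mathbf U)=1\mid\mathbf U+\mathbf B)$ and $\nu=\operatorname{Var}F(\mathbf U)$. We first show by induction on $N$ that

$$\Phi(F):=\mathbb E\sqrt{q(1-q)}\ \ge\ \sqrt{2\rho}\;\nu. \tag{7}$$

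For $N=0$ both sides vanish.

For $N\ge1$, let $u$ denote the value of the last coordinate and $v$ the value of its noisy version. Since $P(v\mid u)\ge\rho$, Bayes' rule gives $P(u\mid v)\ge\rho P(u)$. Let $F_u$ be $F$ with its last argument fixed to $u$. Let $\mu_u$ be its mean, and $q_u$ its conditional mean given the other noisy coordinates. Let $\sigma^2$ be the variance of $\mu_u$ under $P(u)$.

For fixed $v$ we have $q=\sum_uP(u\mid v)q_u$, and hence

$$q(1-q)=\sum_uP(u\mid v)\big[q_u(1-q_u)+(q_u-q)^2\big].$$

So $\sqrt{q(1-q)}$ is a weighted Euclidean norm of the numbers $\sqrt{q_u(1-q_u)}$ and $q_u-q$. Put
$$\bar\mu_v=\sum_uP(u\mid v)\mu_u,\qquad b_v=\sum_uP(u\mid v)\mu_u(1-\mu_u).$$
Then

$$\begin{aligned}
\mathbb E\big[\sqrt{q(1-q)}\,\big|\,v\big]
&\overset{(a)}\ge\Big(\sum_uP(u\mid v)\big[\Phi(F_u)^2+(\mu_u-\bar\mu_v)^2\big]\Big)^{1/2}\\
&\overset{(b)}\ge\big(2\rho\,b_v^2+\rho\sigma^2\big)^{1/2},
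\end{aligned}$$

where

- (a) uses convexity of the norm and independence of the coordinates;
- (b) uses the induction hypothesis and Jensen's inequality for the first term, and $P(u\mid v)\ge\rho P(u)$ for the second.

The last expression is convex in $b_v$, whose mean is $\nu-\sigma^2$. Since $\nu\le1/4$, we obtain

$$\Phi(F)^2\ge2\rho(\nu-\sigma^2)^2+\rho\sigma^2\ge2\rho\nu^2+\rho\sigma^2(1-4\nu)\ge2\rho\nu^2.$$

This proves (7).

Now let $y=q(1-q)\in[0,1/4]$, so that $h(q)\ge y\log(1/y)$. The function $\sqrt y\log(1/y)$ is unimodal and equals 1 at both $y=1/16$ and $y=1/4$. For $0<a\le1/16$, considering $y\le a$ and $y>a$ separately gives

$$\sqrt y\le\sqrt a+\frac{h(q)}{\sqrt a\,\log(1/a)}.$$

Take $a=\rho/\log(1/\rho)$, for which $\log(1/a)\ge\log(1/\rho)$. Taking expectations and using (7) gives (6). ∎

**Remark 1.** Inequality (7) is a non-sharp relative of the Hellinger conjecture [12], for which a proof on the uniform cube is announced in [13]. We need arbitrary product laws, but no sharp constant.

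### D. Recovering the Codeword

We prove a statement slightly more general than Theorem 1, because Section IV applies it to a user that need not be soft.

**Proposition 1.** Let the user be tight, and let $T=T_N\le W$. Suppose there is a constant $C$ such that, for all $\rho\in(0,\rho_0]$,

$$\limsup_{N\to\infty}\frac1NI(\mathbf S;O^T\mid\mathbf V)\le C\rho. \tag{8}$$

Then $\sum_{t\le T}H(X(t)\mid O)=o(N)$.

We use Marton's inequality [9] in the following form. If $\Pi$ is a product law on $\mathcal S^N$ and $P$ is any law, then $P$ and $\Pi$ have a coupling with expected Hamming distance at most $\sqrt{N\,D(P\|\Pi)}$. We apply it to conditional laws. By Jensen's inequality, an average divergence of $o(N)$ then gives an average distance of $o(N)$.

*Proof.* Fix $\rho$. All $o(N)$ terms refer to this fixed value.

*Step 1: the posterior is close to a product law.* Let $Q_N$ be the conditional law of $S(J)$ given $\hat S(J)$, and put $\Pi_O=\prod_nQ_N(\cdot\mid\hat S(n))$. Then

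$$\begin{aligned}
\mathbb E\,D(P_{\mathbf S|O}\,\|\,\Pi_O)&=N\,H\big(S(J)\mid\hat S(J)\big)-H(\mathbf S\mid O)\\
&=I(\mathbf S;O)-N\,I\big(S(J);\hat S(J)\big).
\end{aligned}$$

This is $o(N)$ by (2) and tightness. Marton's inequality gives a sequence $\mathbf U$ that has law $\Pi_O$ given $O$ and satisfies $\mathbb E\,d_H(\mathbf S,\mathbf U)=o(N)$. We construct it independently of $\mathbf B$, and set $\mathbf V'=\mathbf U+\mathbf B$.

*Step 2: a second coupling.* The difference $\mathbf V-\mathbf V'=\mathbf S-\mathbf U$ has $o(N)$ nonzero entries on average, so its entropy is $o(N)$. Therefore

$$I(\mathbf U;\mathbf V\mid O,\mathbf V')\le H(\mathbf V\mid\mathbf V')=o(N).$$

The left side is the average divergence of $P_{\mathbf U|O,\mathbf V',\mathbf V}$ from $P_{\mathbf U|O,\mathbf V'}$, and the latter is a product law. Marton's inequality gives a sequence $\tilde{\mathbf U}$ whose law given $(O,\mathbf V',\mathbf V)$ is $P_{\mathbf U|O,\mathbf V'}$, with $\mathbb E\,d_H(\mathbf U,\tilde{\mathbf U})=o(N)$. It has three properties:

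1. $(O,\tilde{\mathbf U},\mathbf V')$ has the same law as $(O,\mathbf U,\mathbf V')$;
2. $\tilde{\mathbf U}$ is independent of $\mathbf V$ given $(O,\mathbf V')$;
3. $\mathbb E\,d_H(\mathbf S,\tilde{\mathbf U})=o(N)$.

*Step 3: the codeword as a function of $\tilde{\mathbf U}$.* Among the source sequences whose codewords agree with the bits received by the user, let $\mathbf S'$ be the one nearest to $\tilde{\mathbf U}$. Break ties by a fixed rule.

The true source is one of the candidates, so $d_H(\mathbf S,\mathbf S')\le2d_H(\mathbf S,\tilde{\mathbf U})$. Also, $\mathbf S'$ is confusable with $\mathbf S$. Put $\tilde X^W=x(\mathbf S')$, which is a function of $(O,\tilde{\mathbf U})$. Property 3, Lemma 3 and concavity of $h$ give

$$\sum_{t\le W}H\big(X(t)\oplus\tilde X(t)\big)=o(N). \tag{9}$$

It follows that

$$\begin{aligned}
\sum_{t\le T}H\big(\tilde X(t)\mid O,\mathbf V'\big)
&\overset{(a)}=\sum_{t\le T}H\big(\tilde X(t)\mid O,\mathbf V',\mathbf V\big)\\
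&\overset{(b)}\le\sum_{t\le T}H\big(X(t)\mid O^{t-1},\mathbf V\big)+o(N)\\
&\overset{(c)}\le \frac{C\rho}{p}N+o(N),
\end{aligned} \tag{10}$$

where

- (a) is property 2;
- (b) uses (9) and removes conditioning;
- (c) uses (2) with $A=\mathbf V$, and (8).

*Step 4: isoperimetry.* Given $O$, each $\tilde X(t)$ is a Boolean function of $\tilde{\mathbf U}$. By property 1, Lemma 4 applies to it with noisy observation $\mathbf V'$. Averaging (6) over $O$, summing over $t$ and using (10), we get

$$\limsup_{N\to\infty}\frac1N\sum_{t\le T}\mathbb E\operatorname{Var}\big(\tilde X(t)\mid O\big)\le\frac{w+C/p}{\sqrt{2\log(1/\rho)}}.$$

Now use $h(\mu)\le2\sqrt{\mu(1-\mu)}$, the Cauchy–Schwarz inequality and (9). This gives

$$\limsup_{N\to\infty}\frac1N\sum_{t\le T}H\big(X(t)\mid O\big)\le\frac{2\sqrt{w(w+C/p)}}{\big(2\log(1/\rho)\big)^{1/4}}.$$

The left side does not depend on $\rho$, so we may let $\rho\to0$. ∎

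*Proof of Theorem 1.* Lemma 2 gives (8) with $T=W$, so (5) holds. The second claim follows from (2), tightness and
$$I(\mathbf S;X^W,Z^W)\le I(\mathbf S;O)+H(X^W\mid O).\qquad∎$$

**Corollary 1.** Let $0<e<1/2$ and $0<\epsilon<1$. Suppose a sequence of codes for the equiprobable binary source, with or without feedback, has latency $(1-h(e))/(1-\epsilon)$ and bit error rate at most $e+o(1)$ at erasure rate $\epsilon$. Then every estimate of the source from the unerased codeword and the states has bit error rate at least $e-o(1)$.

*Proof.* By Lemma 1 the user is tight and soft. Theorem 1 gives $I(\mathbf S;X^W,Z^W)\le N(1-h(e))+o(N)$, and the rate-distortion bound applies. ∎

## IV. Source-Broadcast with Universal Feedback

We now return to two users. When $e_1=e_2=0$, the pair $(w_1^*,w_2^*)$ is always achievable with feedback [1]. The first result of this section settles every other case for the equiprobable binary source.

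**Theorem 2.** Suppose $e_1+e_2>0$. Then $(w_1^*,w_2^*)$ is achievable with universal feedback if and only if (4) holds. In that case it is achievable without feedback.

The second result gives the cost to the stronger user of serving the weaker user optimally. Let

$$R_{1|2}=\min I(S;\hat S_1\mid\hat S_2),$$

where $\hat S_2$ is the output of $K_{d_2,e_2}$, and the minimum is over all jointly distributed $\hat S_1$ that meet $(d_1,e_1)$. By compactness and Lemma 1, $R_{1|2}>0$ exactly when (4) fails.

**Theorem 3.** Suppose $e_2>0$. The least $w_1$ for which $(w_1,w_2^*)$ is achievable is

$$w_1=\begin{cases}w_1^*&\text{if (4) holds},\\[3pt] w_2^*+R_{1|2}/p_1&\text{otherwise}.\end{cases}$$

The value is the same with universal feedback, one-sided feedback or no feedback.

The next two lemmas hold for every source of Section II.

### A. Coding Scheme

We use two-stage source coding [14], [15]. For any finite-valued triple $(S,A_1,A_2)$ and any $\delta>0$, there are source codes with two indices, of rates $I(S;A_1)+\delta$ and $I(S;A_2\mid A_1)+\delta$. The first index determines $A_1^N$, and both together determine $A_2^N$. The joint type of $(\mathbf S,A_1^N,A_2^N)$ converges in probability to the given law.

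**Lemma 5.** Every law of $(S,\hat S_1,\hat S_2)$ with the correct source marginal is the limit law of codes without feedback having latencies

$$w_2=\frac{I(S;\hat S_2)}{p_2},\qquad w_1=w_2+\frac{I(S;\hat S_1\mid\hat S_2)}{p_1}. \tag{11}$$

If $S-\hat S_2-\hat S_1$ and $I(S;\hat S_1)>0$, it is also the limit law of codes without feedback for which both users are tight.

*Proof.* For (11), describe $\hat S_2$ first. In Phase I, send the first index with a capacity-achieving code for user 2. User 1 can also decode it. In Phase II, send the second index at the capacity of user 1.

For the second claim, describe $\hat S_1$ first and use static broadcasting, as in [16]. By the Markov chain, the first $j$ indices together have $k_j=N(I(S;\hat S_j)+j\delta)$ bits. In Phase $j$, send uniformly random binary linear combinations of these $k_j$ bits, until time $(k_j+\delta N)/p_j$.

The following statements hold with probability tending to one.

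- In Phase I, user 1 receives at least $k_1+\delta N/2$ equations and decodes.
- For small $\delta$, user 2 receives fewer than $k_1-\delta N$ equations in Phase I, since $p_2<p_1$. These are linearly independent.
- In Phase II, the number of equations that user 2 receives exceeds its remaining dimension by at least $\delta N/2$, so it decodes both indices.

In both schemes, fix good codes and let $\delta\to0$ slowly. ∎

### B. Outer Bound

**Lemma 6.** Suppose user 2 is tight, and at least one of the two users is both tight and soft. Then

$$I(S;\hat S_1\mid\hat S_2)\le p_1\max(w_1-w_2,0). \tag{12}$$

If, moreover, user 1 is tight and $w_2>0$, then $S-\hat S_2-\hat S_1$ is a Markov chain.

*Proof.* Write $O_i=O_i^{W_i}$ and $T=\min(W_1,W_2)$. We claim that

$$H(X^T\mid O_2)=o(N). \tag{13}$$

If user 2 is soft, this follows from Theorem 1. Otherwise user 1 is tight and soft. Since $O_2^T$ is a function of $(O_1,X^{W_1})$, Lemma 2 and Theorem 1 for user 1 give

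$$I(\mathbf S;O_2^T\mid\mathbf V)\le I(\mathbf S;O_1\mid\mathbf V)+H(X^{W_1}\mid O_1)\le C\rho N+o(N).$$

Proposition 1 for user 2 now gives (13).

We then have

$$\begin{aligned}
I(\mathbf S;O_1,O_2)&\overset{(a)}\le I(\mathbf S;O_2)+H(X^T\mid O_2)+p_1(W_1-T)\\
&\overset{(b)}\le p_2W_2+p_1(W_1-T)+o(N),
\end{aligned}$$

where

- (a) holds because $(O_2,X^T)$ determines $O_1^T$, and each later observation of user 1 adds at most $p_1$ bits, as in (2);
- (b) uses (2) and (13).

Apply (3) to the pair of reconstructions and subtract $I(S;\hat S_2)=p_2w_2$. This proves (12).

Finally, suppose user 1 is tight and $w_1>w_2>0$. Then

$$p_1w_1\le I(S;\hat S_1,\hat S_2)\le p_2w_2+p_1(w_1-w_2)<p_1w_1,$$

which is impossible. Hence $w_1\le w_2$, and (12) gives the Markov chain. ∎

### C. Latency Optimality

*Proof of Theorem 2.* If (4) holds, Lemma 1 provides a Markov chain of the two optimal test channels. The second scheme of Lemma 5 then achieves $(w_1^*,w_2^*)$ without feedback.

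Conversely, suppose this pair is achievable. By Lemma 1 both users are tight, and one of them is soft. Lemma 6 gives $S-\hat S_2-\hat S_1$, and Lemma 1 gives (4). ∎

*Proof of Theorem 3.* If (4) holds, use Theorem 2. Otherwise $R_{1|2}>0$. User 2 is tight and soft, with test channel $K_{d_2,e_2}$, so (12) gives $w_1\ge w_2^*+R_{1|2}/p_1$. The scheme (11) attains this value without feedback. ∎

For Hamming demands with $e_1<e_2$, we have $R_{1|2}=h(e_2)-h(e_1)$. The latency of the stronger user therefore jumps as soon as it asks for more than the weaker user. It cannot finish until the weaker user has finished.

Since the achievable set is closed, Theorem 3 also has a consequence for the minmax criterion of [1].

**Corollary 2.** Suppose $e_2>0$ and $w_1^*\le w_2^*$. The least $w$ for which $(w,w)$ is achievable equals $w_2^*$ if and only if (4) holds.

**Remark 2.** Take $\epsilon_1=1/5$, $\epsilon_2=1/2$, $(d_1,e_1)=(0,0)$ and $d_2=3/8$. When $e_2=0$, the scheme of [1] serves both users at their optimal latency $5/4$. When $e_2>0$ and user 2 is served optimally, user 1 needs latency $\frac54+\frac34R(3/8,e_2)$. This tends to $55/32$ as $e_2\downarrow0$. The discontinuity concerns exact optimality, since the scheme of [1] remains nearly optimal when $e_2$ is small.

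### D. Other Sources and More Users

Consider any source of Section II. Give user $i$ a finite-valued per-letter distortion measure $\Delta_i$ and a target $D_i\ge D_i^{\min}$, where $D_i^{\min}=\mathbb E\min_{\hat s}\Delta_i(S,\hat s)$. Achievability now means expected distortion at most $D_i+o(1)$. Let $R_i$ denote the rate-distortion function of user $i$.

**Theorem 4.** Suppose $R_1(D_1),R_2(D_2)>0$, and $D_i>D_i^{\min}$ for at least one $i$. The latencies $R_i(D_i)/p_i$ are simultaneously achievable with universal feedback if and only if there are rate-distortion optimal $\hat S_1,\hat S_2$ with $S-\hat S_2-\hat S_1$. In that case they are achievable without feedback.

The condition is that of successive refinability [14].

*Proof.* Sufficiency is Lemma 5. For necessity, both users are tight and their limit laws are rate-distortion optimal. By Lemma 6, it suffices to show that a user with $D_i>D_i^{\min}$ is soft.

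Suppose instead that $P_{S\hat S_i}(s,\hat s)=0$ for some $s$ and some $\hat s$ of positive probability. Consider the mixture
$$(1-\alpha)P_{S\hat S_i}+\alpha P_SP_{\hat S_i}.$$
It has the same marginals. For small $\alpha$, its joint entropy is larger by at least $c\,\alpha\log(1/\alpha)$, for some $c>0$, and its mutual information is smaller by the same amount. Its distortion is at most $D_i+O(\alpha)$. This contradicts the fact that the convex function $R_i$ has finite slope at $D_i>D_i^{\min}$. ∎

**Corollary 3.** Let the equiprobable binary source be sent to $n$ users with erasure rates $0<\epsilon_1<\dots<\epsilon_n<1$, with feedback from all of them. Suppose every $e_i>0$. All users can be served at their point-to-point latencies if and only if each demand is coarser than the next. In that case no feedback is needed.

*Proof.* None of the converse arguments uses the number of components of $Z(t)$, so Theorem 2 applies to every pair of users. Conversely, Lemma 1 gives a Markov chain $S-\hat S_n-\dots-\hat S_1$ of optimal test channels. Run the second scheme of Lemma 5 with $n$ indices and $n$ phases. ∎

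## V. Conclusion

We asked whether feedback still lets both users of an erasure broadcast channel be point-to-point optimal once some bit flips are tolerated. For the equiprobable binary source and unequal erasure rates, feedback enlarges the set of demands that can be served in this way only when neither user tolerates flips, which is the case treated in [1]. The reason is that an optimally served, flip-tolerant user learns almost the entire codeword. Up to its decoding time, a better channel has almost nothing more to deliver.

We also determined the least latency of the stronger user when a flip-tolerant weaker user is served optimally. We have not determined the rest of the latency region, and feedback may help there. In particular, the least latency of the weaker user when only the stronger user is served optimally remains open when (4) fails.
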